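# Minimum-Cost Flows Over Time with Irrational Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in continuous time and for nonnegative real transit times and costs, the maximum minimum-cost flow over time problem has a half-integral optimal solution with a repeated structure. The solution can be chosen integral and with finitely many breakpoints if the transit times or the costs span a space of dimension at most two over $\mathbb Q$. Each of these two properties can fail in dimension three.

## 1 Introduction

A transit time in a road, pedestrian or communication network is a length divided by a speed, and such quotients need not be multiples of a common unit. Most results on flows over time nevertheless assume integral transit times. This paper examines what that assumption contributes to the structure of flows of minimum cost.

**Maximum Flows Over Time.** We consider networks $\mathcal N=(V,A,s,t,u,\tau)$ with positive integral capacities $u$ and real transit times $\tau\in\mathbb R_+^A$. Parallel arcs are allowed. After adding a new source and sink if necessary, no arc enters $s$ or leaves $t$. A *flow over time* with horizon $\theta>0$ consists of measurable functions $f_a:\mathbb R\to[0,u_a]$ that vanish outside $[0,\theta-\tau_a)$ and satisfy
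$$\sum_{a\in\delta^-(v)}f_a(\xi-\tau_a)=\sum_{a\in\delta^+(v)}f_a(\xi)\qquad\text{for all }v\notin\{s,t\}.$$
Functions that agree almost everywhere are identified. The *value* $|f|$ is the total amount that enters $t$. We call $f$ a *step flow* if every $f_a$ is piecewise constant with finitely many pieces. It is *repeated* during an interval if every $f_a$ is constant there.

The construction of Ford and Fulkerson [8] works in this model [7] and for real transit times [15]. It yields a maximum flow that is integral, is a step flow, and is repeated except near the times $0$ and $\theta$.

**Minimum-Cost Flows Over Time.** Given costs $c\in\mathbb R_+^A$, the *maximum minimum-cost flow over time problem* asks for a maximum flow that minimizes $c(f)=\sum_ac_a\int f_a$. We call its solutions *optimal flows*. The problem is NP-hard [10], and waiting at intermediate nodes does not lower the cost [6].

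Schlöter and Weismantel [14] prove that, for integral data and a large horizon, some integral optimal flow is repeated. They remark that their result also holds in continuous time. Their proof, however, subdivides arcs into pieces of unit transit time. Their threshold for $\theta$ is superlinear in $\tau$, so it diverges when real transit times are approximated by rational ones.

The theory of the continuous model also assumes rational transit times. This applies to Anderson's description of extreme points [1], to Pullan's piecewise analytic optimal solutions [13], and to the duality theory of Koch and Nasrabadi [11]. These works allow time-varying data.

**Our Contribution.** We ask whether optimal flows remain repeated, integral and piecewise constant when the transit times are incommensurable. The answer depends on the *rank* of a vector, by which we mean the dimension of the $\mathbb Q$-span of its entries.

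**Theorem 1.** *For every network $\mathcal N$ and all costs $c\in\mathbb R^A_+$ there is a number $K$ such that the following hold for every $\theta>0$.*

*(a) Some optimal flow is half-integral and repeated during $[K,\theta-K]$.*

*(b) If $\tau$ or $c$ has rank at most two, then some optimal flow is an integral step flow that is repeated during $[K,\theta-K]$.*

For $\theta\le 2K$ the repetition requirement is void. Part (b) covers integral costs with arbitrary real transit times. Node potentials extend the theorem to all costs without negative cycles, since they can be chosen so that the rank does not grow. Negative cycles, which [14] permits, are not treated here.

The rank bound is best possible.

**Theorem 2.** *There are two series-parallel networks with six nodes, unit capacities, and nonnegative transit times and costs of rank three, such that for every $\theta\ge3$:*

*(a) the first has a unique optimal flow, which takes the value $1/2$ on an interval;*

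*(b) the second has no optimal step flow, not even a fractional one.*

*Both statements remain true if waiting is allowed.*

Two ingredients are central to the proof of Theorem 1.

1. If flow is rewarded at a price $\lambda$, exchanging $(\tau,\theta)$ with $(c,\lambda)$ does not change the optimal value (Lemma 5). Integral step optima can be carried across this exchange (Lemma 6).
2. For transit times of rank two, the time-expanded network falls apart into strips that are driven by an irrational rotation. These strips can be cut into finite blocks without losing optimality (Lemma 11).

Several ideas come from elsewhere. Projecting residual walks and bounding their height follows [14]. The switching of paths in Lemma 6 is modeled on the chain flows of Hoppe and Tardos [9]. The half-integrality argument adapts the analysis of extreme fractional matchings by Bowen, Kun and Sabok [4]. Laczkovich [12] showed that measurable fractional matchings cannot always be rounded, but his example uses reflections, whereas transit times provide only translations. We use instead the interval exchange of Arnoux and Yoccoz [2] and the related systems of isometries studied in [3, 5].

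## 2 Preliminaries

Put $n=|V|$, $T=1+\sum_au_a\tau_a$ and $C=1+\sum_ac_a$. Backward arcs have negated transit times and costs. Every walk decomposes into a path and cycles. Each of these has transit time less than $T$ and cost less than $C$ in absolute value.

The *copy* $(a,\xi)$ of an arc $a=(v,w)$ runs from $(v,\xi)$ to $(w,\xi+\tau_a)$. The flows over time with horizon $\theta$ form a convex, weakly compact subset of $L^2(\mathbb R)^A$. In particular, optimal flows exist.

**Cuts Over Time.** Let $x^0$ be a static maximum flow of minimum total transit time. As in [14], we divide $V$ into three *parts*:

- $V(s)$, the nodes reachable from $s$ in the residual network of $x^0$;
- $V(t)$, the nodes from which $t$ is reachable in that network;
- $\overline V$, the remaining nodes.

Choose $d\in[0,T)^V$ with $d_w-d_v\le\tau(e)$ for every residual arc $e=(v,w)$ of $x^0$. An arc $a=(v,w)$ is *inner* if it lies within $V(s)$, lies within $V(t)$, or lies within $\overline V$ and has $d_w-d_v=\tau_a$.

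For $\eta\in[0,\theta-T]$ put
$$\alpha_v=d_v-d_s\ \text{ on }V(s),\qquad \alpha_v=d_v+\eta\ \text{ on }\overline V,\qquad \alpha_v=d_v+\theta-d_t\ \text{ on }V(t).$$
The *source side* of the cut $Z_\eta$ consists of all $(v,\xi)$ with $\xi\ge\alpha_v$. Its complement is the *sink side*.

**Lemma 3.** *Let $\theta>3T$ and let $f$ be a maximum flow over time.*

*(a) The flow $f$ saturates almost all copies that leave the source side of $Z_\eta$, and vanishes on almost all copies that enter it.*

*(b) If $a$ is not inner, then $f_a=x^0_a$ on $[T,\theta-2T]$.*

*Proof.* No residual arc leaves $V(s)$ or enters $V(t)$. Hence $\alpha_w-\alpha_v\le\tau(e)$ for every residual arc $e=(v,w)$, and
$$|f|\le\sum_{a=(v,w)}u_a(\alpha_w-\alpha_v-\tau_a)^+=\sum_{a=(v,w)}x^0_a(\alpha_w-\alpha_v-\tau_a)=\theta|x^0|-\sum_a\tau_ax^0_a .$$
Repeating the paths of $x^0$ for as long as possible attains this bound. So equality holds for $f$, which gives (a).

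Consider a time $\xi'\in[T,\theta-T)$. At this time $V(s)$ is on the source side and $V(t)$ on the sink side of every $Z_\eta$. A node $v\in\overline V$ is on the source side exactly if $\eta\le\xi'-d_v$. Thus every copy in (b) crosses $Z_\eta$ for some rational $\eta$. By the residual inequalities, $x_a^0=u_a$ if it crosses forward and $x^0_a=0$ if it crosses backward. Now (b) follows from (a). ∎

**Prices and Potentials.** For a *price* $\lambda>0$, let $P(\theta,\lambda)$ be the problem of maximizing $\lambda|f|-c(f)$ over all flows with horizon $\theta$. Denote its optimal value by $\Phi(\theta,\lambda)$.

A *potential* is a family of nonincreasing, right-continuous functions $\pi_v:[0,\theta)\to[0,\lambda]$ with $\pi_s=0$ and $\pi_t=\lambda$. For $a=(v,w)$ and $\xi\in[0,\theta-\tau_a)$, its reduced cost is $r_a(\xi)=c_a+\pi_v(\xi)-\pi_w(\xi+\tau_a)$. Flow conservation gives
$$\lambda|f|-c(f)=-\sum_a\int r_af_a\le\sum_au_a\int(-r_a)^+=:\Psi(\pi).\tag{1}$$
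Equality holds if and only if, almost everywhere,
$$r_a(\xi)>0\Rightarrow f_a(\xi)=0,\qquad r_a(\xi)<0\Rightarrow f_a(\xi)=u_a.\tag{2}$$

**Lemma 4.** *Some potential satisfies $\Psi(\pi)=\Phi(\theta,\lambda)$.*

We call such a potential *optimal*. For any optimal potential, (2) characterizes the optimal solutions of $P(\theta,\lambda)$.

*Proof.* First let $\tau$ and $\theta$ be integral. Linear programming duality in the time-expanded network gives $f$ and $\pi$, constant on unit intervals, with $\pi_s=0$, $\pi_t=\lambda$ and equality in (1). Since $c\ge0$, truncating $\pi$ to $[0,\lambda]$ does not increase $\Psi$.

Monotonicity follows from a standard lattice argument, cf. [16]. Choose such a $\pi$ with the smallest sum of entries. Within this proof, extend every $\pi_v$ by $\lambda$ before time $0$ and by $0$ from time $\theta$ on. Then
$$\Psi(\pi)=\sum_{a=(v,w)}u_a\sum_{j\in\mathbb Z}\big(\pi_w(j+\tau_a)-\pi_v(j)-c_a\big)^+ .$$
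This expression is submodular and invariant under time shifts. The families $\min\{\pi(j),\pi(j-1)\}$ and $\max\{\pi(j+1),\pi(j)\}$ satisfy the same side conditions as $\pi$, and their values sum to at most $2\Psi(\pi)$. So both are minimizers. The choice of $\pi$ gives $\pi(j)\le\pi(j-1)$.

Rational data are handled by scaling. In general, approximate $(\tau,\theta)$ by rational data. Along a subsequence the flows converge weakly and, by Helly's selection theorem, the potentials converge pointwise. Translation is continuous in $L^2$, so the weak limit is a flow for $(\tau,\theta)$. Equality in (1) persists by dominated convergence. Finally, make the limit potential right-continuous. ∎

## 3 The Transposition and Transfer Lemma

The *transpose* of $P(\theta,\lambda)$ is the problem on the same graph and capacities with transit times $c$, costs $\tau$, horizon $\lambda$ and price $\theta$.

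Let $\pi$ be an optimal potential for $P(\theta,\lambda)$. Extend it by $+\infty$ for $\xi<0$ and by $-\infty$ for $\xi\ge\theta$. For $\kappa\in\mathbb R$ define $\sigma_v(\kappa)=\min\{\xi:\pi_v(\xi)\le\kappa\}$, so that
$$\sigma_v(\kappa)\le\xi\iff\pi_v(\xi)\le\kappa.\tag{3}$$
The function $\sigma_v$ equals $\theta$ for $\kappa<0$ and $0$ for $\kappa\ge\lambda$. On $[0,\lambda)$, the family $\sigma$ is a potential for the transpose.

**Lemma 5 (Transposition Lemma).** *The transpose has optimal value $\Phi(\theta,\lambda)$, and $\sigma$ is an optimal potential for it.*

*Proof.* By (3) and Fubini's theorem, the dual values of $\pi$ and $\sigma$ both equal
$$\sum_{a=(v,w)}u_a\cdot\operatorname{area}\{(\xi,\kappa):\pi_v(\xi)\le\kappa<\pi_w(\xi+\tau_a)-c_a\}.$$
So the transpose has value at most $\Phi(\theta,\lambda)$. Transposing once more gives equality. ∎

**Lemma 6 (Transfer Lemma).** *If the transpose has an optimal solution that is an integral step flow, then so does $P(\theta,\lambda)$.*

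*Proof.* Let $y$ be such a solution, taken right-continuous. For all $a=(v,w)$ and all $\kappa\in\mathbb R$,
$$\begin{aligned}y_a(\kappa)>0&\ \Rightarrow\ \sigma_w(\kappa+c_a)\ge\sigma_v(\kappa)+\tau_a,\\ y_a(\kappa)<u_a&\ \Rightarrow\ \sigma_w(\kappa+c_a)\le\sigma_v(\kappa)+\tau_a.\end{aligned}\tag{4}$$
On $[0,\lambda-c_a)$ this follows from (2) and right-continuity. Elsewhere $y_a(\kappa)=0$, and $\sigma_v(\kappa)=\theta$ or $\sigma_w(\kappa+c_a)=0$. The left limits $y^-$ and $\sigma^-$ satisfy (4) as well.

*Switching times.* Consider the graph with nodes $(v,\kappa)$ and arcs $(a,\kappa)$ from $(v,\kappa)$ to $(w,\kappa+c_a)$. The vector $y^--y$ is integral, has finite support, and is conserved at all nonterminal nodes. Decompose it conformally into simple unit cycles and simple unit paths between copies of terminals.

Let $Q$ be one of these, with signed incidence vector $\chi^Q$. If $Q$ steps from $p$ to $p'$ with signed transit time $\tau'$, then (4) gives
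$$\sigma(p')-\sigma(p)\le\tau'\le\sigma^-(p')-\sigma^-(p).$$
In particular, the cycles have transit time zero. Let $p_0$ be the first node of $Q$, chosen arbitrarily for a cycle. Define $\zeta_Q(p)$ as $\sigma(p_0)$ plus the transit time along $Q$ from $p_0$ to $p$. Since $\sigma\le\sigma^-$, induction along $Q$ yields
$$\sigma(p)\le\zeta_Q(p)\le\sigma^-(p).\tag{5}$$

We switch $Q$ on at these times. For $a=(v,w)$ put
$$g_a(\kappa,\xi)=y_a(\kappa)+\sum_{Q\ni(a,\kappa)}\chi^Q(a,\kappa)\,\mathbf 1[\xi\ge\zeta_Q(v,\kappa)].$$
This is an integer between $y_a(\kappa)$ and $y^-_a(\kappa)$. Since $\zeta_Q(w,\kappa+c_a)=\zeta_Q(v,\kappa)+\tau_a$, every nonterminal $v$ satisfies
$$\sum_{a\in\delta^-(v)}g_a(\kappa-c_a,\xi-\tau_a)=\sum_{a\in\delta^+(v)}g_a(\kappa,\xi).\tag{6}$$

*The two ends of an arc agree.* Fix $a=(v,w)$ and $\xi$. Put $\kappa_1=\pi_v(\xi)$ and $\kappa_2=\pi_w(\xi+\tau_a)-c_a$.

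Suppose $\kappa_1<\kappa_2$. Then both are finite. For $\kappa\in[\kappa_1,\kappa_2)$, (3) gives
$$\sigma_v(\kappa)\le\xi<\sigma_w(\kappa+c_a)-\tau_a,$$
so $y_a(\kappa)=u_a$ by (4). By (5), at time $\xi$ no $Q$ is switched on at $(a,\kappa_1)$, and every $Q$ through $(a,\kappa_2)$ is. Therefore $g_a(\kappa_1,\xi)=y_a(\kappa_1)=u_a$ and $g_a(\kappa_2,\xi)=y_a^-(\kappa_2)=u_a$.

Suppose $\kappa_2<\kappa_1$. For real $\kappa\in[\kappa_2,\kappa_1)$ we get
$$\sigma_w(\kappa+c_a)-\tau_a\le\xi<\sigma_v(\kappa),$$
so $y_a(\kappa)=0$. In the same way, $g_a(\kappa_2,\xi)=y_a(\kappa_2)=0$ if $\kappa_2$ is finite, and $g_a(\kappa_1,\xi)=y_a^-(\kappa_1)=0$ if $\kappa_1$ is finite.

*The flow.* Define
$$f_a(\xi)=g_a(\pi_v(\xi),\xi)\quad\text{for }\xi\in[0,\theta),\tag{7}$$
and $f_a=0$ elsewhere. The two cases show that $f_a$ vanishes from time $\theta-\tau_a$ on and that (2) holds. They also show that $f_a(\xi-\tau_a)=g_a(\pi_w(\xi)-c_a,\xi-\tau_a)$ for all $\xi\in[0,\theta)$. Flow conservation at $(v,\xi)$ is thus (6) with $\kappa=\pi_v(\xi)$. So $f$ is integral and optimal.

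Because $\pi_v$ is monotone, $y_a\circ\pi_v$ is a step function. Each of the finitely many other terms in (7) is, up to sign, the indicator function of an interval. ∎

## 4 Overview of the Construction

The proof of Theorem 1 has two steps. The second depends on the rank.

- **Step 1.** Find an optimal flow $f^*$ that equals an integral static flow $x^*$ except near the times $0$ and $\theta$. Find also a price at which $P(\theta,\lambda)$ has exactly the optimal flows as its solutions.
- **Step 2.1.** For arbitrary rank, pass to an extreme point of the set of all such $f^*$. It is half-integral.
- **Step 2.2.** If $\tau$ or $c$ has rank at most two, solve $P(\theta,\lambda)$ or its transpose block by block. Then apply the Transfer Lemma with a potential that has been flattened with the help of $f^*$.

## 5 Analysis of Step 1

Number the arcs and put $q_{a_i}=2^i$. Consider the static maximum flows that agree with $x^0$ on all arcs that are not inner. Among them, let $x^*$ be an integral flow that lexicographically minimizes $(c^\top x,\tau^\top x,q^\top x)$.

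Let $R$ be the set of residual arcs of $x^*$ that come from inner arcs. Every walk in $R$ stays in one part. A cycle in $R$ is *proper* unless it consists of an arc and its own reverse. For a proper cycle $B$ we have $q(B)\neq0$, so $(c(B),\tau(B),q(B))$ is lexicographically positive.

Put $c^\varepsilon=c+\varepsilon\tau+\varepsilon^2q$. There is $\gamma>0$ such that, for all small $\varepsilon>0$ and all proper cycles $B$ in $R$,
$$\sum_ac^\varepsilon_a<C,\qquad c^\varepsilon(B)>0,\qquad \tau(B)<0\Rightarrow c^\varepsilon(B)\ge\gamma.\tag{8}$$
Define
$$K_1=3nT,\qquad h=T\big(1+(n+1)C/\gamma\big),\qquad K_2=K_1+h+T.$$
We make no attempt to optimize these constants. The aim of this section is the following lemma.

**Lemma 7.** *(a) For every $\theta$ and all sufficiently large $\lambda$, the optimal solutions of $P(\theta,\lambda)$ are exactly the optimal flows.*

*(b) If $\theta>2K_2$, some optimal flow equals $x^*$ on $[K_2,\theta-K_2]$.*

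Part (a) needs proof because the feasible set is not a polytope. Call a network *exact* if (a) holds for all nonnegative costs. We first prove (b) for exact networks. The Transposition Lemma then shows that every network is exact.

### 5.1 Bounding the Potentials

**Lemma 8.** *Let $\theta>2K_1$ and $\lambda>nC$. Let $\pi$ be an optimal potential for nonnegative costs whose sum is less than $C$. On $[K_1,\theta-K_1]$ we have $\pi_v\le nC$ for $v\in V(s)$, and $\pi_v\ge\lambda-nC$ for $v\in V(t)$.*

*Proof.* The sets $X_j=\{v:\pi_v(3jT)\le jC\}$, $j=1,\dots,n$, are increasing, contain $s$ and avoid $t$. Hence $X_j=X_{j+1}=:X$ for some $j$. During $I=[3jT,3(j+1)T]$, the potentials are at most $jC$ on $X$ and exceed $(j+1)C$ outside $X$.

Let $f$ solve $P(\theta,\lambda)$ and put $x_a=\int_If_a$. By (2), a copy with both ends in $I$ is saturated if it leaves $X$ and empty if it enters $X$. So the net amount of $x$ leaving $X$ exceeds $3T\,u(\delta^+(X))-T$. The net amount across a minimum cut is at most $3T|x^0|$.

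These two amounts differ by less than $T$, because $x$ violates static flow conservation by at most $\sum_au_a\tau_a$ in total. Thus $u(\delta^+(X))<|x^0|+1$. By integrality, $X$ is a minimum cut, and so $V(s)\subseteq X$.

The second bound follows symmetrically from the sets $\{v:\pi_v(\theta-3jT)\ge\lambda-jC\}$. ∎

### 5.2 Bounding the Height of a Walk

**Lemma 9.** *Lemma 7(b) holds for exact networks.*

*Proof.* Let $f$ be an optimal flow for $c^\varepsilon$. We show that $f=x^*$ on $[K_2,\theta-K_2]$. A weak limit for $\varepsilon\to0$ then proves the lemma.

By exactness, $f$ satisfies (2) for the costs $c^\varepsilon$, a price $\lambda>nC$ and an optimal potential $\pi$. Discard a null set of times that is invariant under the countable group generated by the transit times, so that conservation, (2) and Lemma 3(b) hold at all remaining times.

Let $H$ contain the copy $(a,\xi)$ if $f_a(\xi)>x^*_a$, and its reverse if $f_a(\xi)<x_a^*$. Consider a walk $W$ in $H$ whose nodes have times in $[K_1,\theta-K_1]$. Forgetting times projects $W$ to a walk in $R$. By (2),
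$$c^\varepsilon(W)\le\pi(\text{last node})-\pi(\text{first node}).\tag{9}$$

We claim that $|\tau(W)|\le h$. If $W$ lies in $\overline V$, then $\tau(W)$ is a difference of two entries of $d$, and the claim holds. Otherwise $c^\varepsilon(W)\le nC$ by Lemma 8. By (8), the decomposition of the projection then has at most $(n+1)C/\gamma$ cycles of negative transit time. Hence $\tau(W)\ge-h$.

For the upper bound, suppose $W$ visits $(v,\xi)$ and afterwards $(v,\xi')$ with $\xi'>\xi$. The piece in between has cost at most zero, by (9) and the monotonicity of $\pi_v$. Its decomposition contains a proper cycle, which contradicts (8). So no return to a node gains time. Deleting closed pieces from the projection until a path remains gives $\tau(W)<T$. This proves the claim.

Now suppose $f_a(\xi)\ne x^*_a$ for some $\xi\in[K_2,\theta-K_2]$. By conservation, a nonterminal node has an entering arc in $H$ if and only if it has a leaving one. Starting with $(a,\xi)$ or its reverse, we can therefore extend a walk in both directions until terminals are reached. By the claim, it never leaves $[K_1,\theta-K_1]$.

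The projection of this walk never follows an arc by its own reverse, since $H$ contains each copy in at most one direction. So every minimal closed piece of it is a proper cycle. There are two cases.

- The extension stops in both directions. Then both ends are copies of the same terminal. The cost is at most zero by (9) and positive by (8).
- We obtain arbitrarily long walks. A walk with $kn$ arcs contains $k$ proper cycles as disjoint pieces, and deleting them leaves a walk of cost greater than $-C$. So the cost is unbounded, although (9) bounds it by $\lambda$.

Both cases are contradictory. ∎

### 5.3 Proof of Lemma 7

We first show that, in any network and for fixed $\lambda$, the function $\Phi(\cdot,\lambda)$ is affine for large $\theta$.

Add a new sink $t'$, an arc $(t,t')$ of cost $0$, and an arc $(s,t)$ of cost $\lambda$. Both arcs get transit time $0$ and capacity $U=1+\sum_au_a$. The new network is exact, because every flow can be completed to a maximum flow along these two arcs. Its maximum flows correspond to the flows $f$ in $\mathcal N$ and have cost $c(f)+\lambda(U\theta-|f|)$.

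By Lemma 9 there are a number $K'$ and a static flow $x$ such that, for every $\theta>2K'$, some optimal solution of $P(\theta,\lambda)$ equals $x$ on $[K',\theta-K']$. Let $\theta,\theta'>2K'+T$. Lengthening or shortening the repeated part gives
$$\Phi(\theta',\lambda)\ge\Phi(\theta,\lambda)+(\theta'-\theta)(\lambda|x|-c^\top x).$$
Exchanging $\theta$ and $\theta'$ gives equality.

Apply this to the transposed problems. By Lemma 5, for fixed $\theta$ the function $\Phi(\theta,\cdot)$ is affine on some interval $(\lambda_0,\infty)$. Let $f$ solve $P(\theta,\lambda)$ with $\lambda>\lambda_0$. The line $\lambda'\mapsto\lambda'|f|-c(f)$ lies below $\Phi(\theta,\cdot)$ and touches it at $\lambda$, so the two coincide on $(\lambda_0,\infty)$. Thus $f$ is optimal for arbitrarily large prices and hence is a maximum flow. This proves (a), and Lemma 9 gives (b). ∎

## 6 Analysis of Step 2

After rescaling time, all transit times lie in $\Lambda=\mathbb Z+\beta_1\mathbb Z+\dots+\beta_r\mathbb Z$, where $1,\beta_1,\dots,\beta_r$ are linearly independent over $\mathbb Q$.

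For $\varphi\in\mathbb R$, let $\mathcal N^\varphi$ be the countable network formed by the nodes $(v,\xi)$ with $\xi\in(\varphi+\Lambda)\cap[0,\theta)$ and the arc copies between them. For $j\in\mathbb Z^r$, its *column* $j$ consists of the nodes with $\xi\in\varphi+\beta^\top j+\mathbb Z$. Columns have bounded size. There is an integer $\rho\ge1$ such that every arc changes the column by at most $\rho$ in the maximum norm.

### 6.1 Half-Integral Flows

Let $F$ be the set of optimal flows that equal $x^*$ on $[K_2,\theta-K_2]$. It is convex, weakly compact and, by Lemma 7, nonempty. By the Krein–Milman theorem it has an extreme point. So the next lemma proves Theorem 1(a).

**Lemma 10.** *Every extreme point $f$ of $F$ is half-integral.*

*Proof.* Call a copy *fractional* if $f$ is not integral on it. Suppose $e$ is supported on fractional copies and both $f+e$ and $f-e$ are flows. Their average is optimal, so both are maximum flows of minimum cost. As $x^*$ is integral, both lie in $F$. Hence $e=0$.

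Merge all copies of $s$ and $t$ in $\mathcal N^\varphi$ into one root. We claim that, for almost every $\varphi$, the fractional copies form an undirected forest. Up to translation there are only countably many cycles. If the claim fails, the translates of one cycle are therefore fractional for a set $E$ of shifts of positive measure. We can shrink $E$ so that these translates are arc-disjoint and their flow values stay a fixed distance from $\mathbb Z$. Pushing a small amount around all of them gives $e\ne0$, a contradiction.

Let $m_A$ be the measure of the fractional copies, and $m_V$ the measure of the nonterminal nodes incident with them. A forest has no more arcs than non-root nodes. Apply this to the fractional copies with tails in the columns $\{1,\dots,k\}^r$ and integrate over $\varphi\in[0,1)$. We obtain $k^rm_A\le(k+2\rho)^rm_V$. Letting $k\to\infty$ gives $m_A\le m_V$.

By conservation, each of these nodes meets at least two fractional copies. So almost every one meets exactly two, and the signed sum of the two flow values is an integer.

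Let $e$ be $f$ minus the nearest integer wherever $f\notin\frac12\mathbb Z$, and zero elsewhere. At a node as above, either both values lie in $\frac12\mathbb Z$, or the signed sum of the two deviations is an integer of absolute value less than one. Thus $e$ is conserved. Moreover, $f\pm e$ lies between $\lfloor f\rfloor$ and $\lceil f\rceil$. Hence $e=0$. ∎

### 6.2 Transit Times of Rank Two

**Lemma 11.** *If $\tau$ has rank at most two, then $P(\theta,\lambda)$ has an optimal solution that is an integral step flow.*

*Proof.* We may take $\Lambda=\mathbb Z+\beta\mathbb Z$ with $\beta$ irrational. The columns are indexed by $\mathbb Z$, from left to right. Fix an optimal potential $\pi$.

Let $J$ be an interval of columns. An integral vector $0\le z\le u$ on the arcs of $\mathcal N^\varphi$ is *admissible on $J$* if it is conserved at the nonterminal nodes in $J$ and satisfies (2) on all arcs with an end in $J$. It is *admissible* if this holds for $J=\mathbb Z$. The time intervals are half-open and the reduced costs are right-continuous. This gives the following property.

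> $(\ast)$ Let $J$ be finite. For all $\varphi'\ge\varphi$ close enough to $\varphi$, translation identifies the nodes in $J$, and the arcs meeting them, in $\mathcal N^{\varphi'}$ and in $\mathcal N^\varphi$. Every vector admissible on $J$ for $\varphi'$ is admissible on $J$ for $\varphi$.

For almost every $\varphi$, an optimal solution restricts to a vector on $\mathcal N^\varphi$ that is admissible except for integrality. Finite network systems are totally unimodular, so for these $\varphi$ there are vectors admissible on any finite $J$. By $(\ast)$, this holds for every $\varphi$.

Let $z$ and $z'$ be admissible on a finite $J$. On the arcs meeting $J$, the difference $z'-z$ decomposes conformally into unit cycles and paths. We cut these at terminals and at nodes outside $J$. For each resulting piece $Q$, both $z+\chi^Q$ and $z'-\chi^Q$ are admissible on $J$.

*Markers.* Let $E_j$ be the set of arcs with one end in a column $\le j$ and the other in a column $>j$. The *flux* of a vector at $j$ is its net flow from left to right on $E_j$.

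For $\ell\ge\rho$, let $m_\ell(\varphi)$ be the minimum flux at $0$ of a vector admissible on $[-\ell,\ell]$. These integers are uniformly bounded and nondecreasing in $\ell$. Choose $\varphi_0$ and $\ell$ that attain their overall maximum $m$. By $(\ast)$, there is an interval $U=[\varphi_0,\varphi_0+\delta)$ with $m_{\ell'}(\varphi)=m$ for all $\varphi\in U$ and $\ell'\ge\ell$.

Call $j$ a *marker* of $\mathcal N^\varphi$ if $\varphi+j\beta\in U+\mathbb Z$. Adding an element of $\Lambda$ to $\varphi$ only renumbers the columns. So every marker $j$ has two properties.

1. Every vector admissible on $[j-\ell,j+\ell]$ has flux at least $m$ at $j$.
2. For every finite $J$, some vector admissible on $J$ has flux $m$ at $j$.

An admissible vector is *lean* if its flux is $m$ at every marker.

**Claim 1.** *Every $\mathcal N^\varphi$ has a lean vector.*

Fix a finite $J$ and consider the markers $j$ with $[j-\ell,j+\ell]\subseteq J$. Let $z$ be admissible on $J$ and minimize the sum of the fluxes at these markers. Suppose its flux at one of them, say $j$, exceeds $m$. Take $z'$ from property 2. Some piece $Q$ of $z'-z$ has negative flux at $j$. It is a path that ends to the left of its start, so its flux is nowhere positive. Then $z+\chi^Q$ contradicts the choice of $z$. Letting $J$ grow, the claim follows from König's lemma.

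**Claim 2.** *Let $z,z'$ be lean, let $j$ be a marker, and put $J=[j-\ell,j+\ell]$. Some admissible vector agrees with $z$ on all arcs with an end to the left of $J$, and with $z'$ on all arcs with an end to the right of $J$.*

Apply property 1 to $z+\chi^Q$ and $z'-\chi^Q$. It shows that every piece $Q$ of $z'-z$ has flux zero at $j$. So no piece joins the two sides of $J$. On the arcs meeting $J$, add to $z$ all pieces with an end to the right of $J$. Use $z$ further left and $z'$ further right. This vector proves the claim.

**Claim 3.** *There are an interval $U'$ of positive length and a vector $z^0$ on $E_0$ such that, for every $\varphi\in U'$, some lean vector of $\mathcal N^\varphi$ restricts to $z^0$.*

Let $S(\varphi)$ be the finite, nonempty set of restrictions of lean vectors to $E_0$. By König's lemma, for fixed $\varphi$ this set is already determined by the admissibility and flux conditions in a finite interval of columns. As $U$ is half-open, the markers in that interval do not change when $\varphi$ increases slightly. So $(\ast)$ gives $S(\varphi')\subseteq S(\varphi)$ for all $\varphi'\ge\varphi$ close to $\varphi$. If $\varphi$ minimizes $|S(\varphi)|$, equality holds, and the claim follows.

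*Blocks.* Call $j$ a *station* of $\mathcal N^\varphi$ if $\varphi+j\beta\in U'+\mathbb Z$. Since $\beta$ is irrational, markers and stations occur with uniformly bounded gaps. The gaps between stations become arbitrarily large as $U'$ shrinks. We shrink it so that, for any consecutive stations $j<j'$, the *block* $[j+1,j']$ contains $[k-\ell,k+\ell]$ for some marker $k$. By Claims 2 and 3, some admissible vector then equals $z^0$ on both $E_j$ and $E_{j'}$.

Consider the finite problem of maximizing $\lambda\cdot\text{value}-\text{cost}$ over the integral flows on this block with boundary values $z^0$. As in (1), its objective is a constant minus the total reduced cost. One feasible solution satisfies (2). Hence every optimal solution does.

The block problem does not involve $\pi$. It depends on the point $\varphi+j\beta \bmod 1$ of $U'$ only through finitely many interval conditions. So $U'$ splits into finitely many intervals, on each of which the problem is the same up to translation. Fix one optimal solution for each interval.

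The chosen solutions fit together at the stations, and they define an integral flow over time that satisfies (2). The value $f_a(\xi)$ is read off from the block containing column $0$ of $\mathcal N^\xi$. Blocks have bounded length, so this value depends on finitely many interval conditions on $\xi$. Thus $f$ is a step flow. ∎

### 6.3 Final Steps of the Analysis

*Proof of Theorem 1(b).* By Lemmas 11 and 6, both $P(\theta,\lambda)$ and its transpose have integral step optima, for every $\lambda$. With Lemma 7(a), this proves everything except repetition.

Put $\mu=\gamma/T$. Letting $\varepsilon\to0$ in (8) shows that $R$ has no negative cycle for $c$ or for $c+\mu\tau$. Choose $b\in\mathbb R^V$ with $b\le0$ and $b_w-b_v\le c(e)+\mu\tau(e)$ for all $e=(v,w)\in R$. Define
$$K_3=K_2+2T+\big(nC+\max_v|b_v|\big)/\mu,\qquad K=K_3+2T.$$
Assume $\theta>2K$ and put $I=[K_2,\theta-K_2]$. Let $f^*$ be an optimal flow that equals $x^*$ on $I$. Let $\lambda>nC$ be large enough for Lemma 7(a), and let $\pi$ be an optimal potential.

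*Separating the parts.* Add $(n+1)C$ to $\pi$ on the sink side of $Z_0$, and again on the sink side of $Z_{\theta-T}$. Increase $\lambda$ by $2(n+1)C$. By Lemma 3(a), $f^*$ still satisfies (2), so $\pi$ is still optimal.

Put $L_v=0$ on $V(s)$ and $L_v=\lambda-nC$ on $V(t)$. During $I$, the potentials of these nodes lie in $[L_v,L_v+nC]$ by Lemma 8. The potentials on $\overline V$ lie between the two ranges, at distance at least $C$ from both. These bounds alone imply (2) for $f^*$ on copies that join different parts during $I$.

*Flattening the potential.* For $v\in V(s)\cup V(t)$ put
$$p_v=\min_w\big(\pi_w(K_2+T)+\operatorname{dist}(w,v)\big),$$
where distances are taken in $R$ with respect to $c$. Lift a minimizing path so that it starts at time $K_2+T$. Then (2) and monotonicity give the first inequality in
$$\pi_v(K_2+2T)\le p_v\le\pi_v(K_2+T).$$
The second follows by taking $w=v$. Define
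$$\tilde\pi_v(\xi)=\min\{p_v,\ L_v+b_v+\mu(\theta-K_2-T-\xi)\},$$
and replace $\pi_v$ by $\max\{\pi_v,\tilde\pi_v\}$ on $I$.

This changes nothing at the terminals or within distance $T$ of the ends of $I$. It preserves monotonicity and the ranges above. For $e=(v,w)\in R$ within $V(s)$ or $V(t)$, the inequality $\pi_w(\xi+\tau(e))\le\pi_v(\xi)+c(e)$ holds during $I$ for both $\pi$ and $\tilde\pi$. It therefore holds for their maximum. So $f^*$ still satisfies (2), and we have an optimal potential with
$$\pi_v=p_v\ \text{ on }[K_3,\theta-K_3]\qquad\text{for all }v\in V(s)\cup V(t).$$

*Transferring the flow.* Apply the construction of Lemma 6 with this potential, and let $f$ be the result. For an arc $a$ with tail $v\in V(s)\cup V(t)$, (7) gives $f_a(\xi)=g_a(p_v,\xi)$ on $[K,\theta-K]$. This is constant unless some switching time $\zeta_Q(v,p_v)$ lies in $(K,\theta-K)$.

Suppose one does, and follow $Q$ backward from $(v,p_v)$. Assume that the nodes met so far have the form $(w,p_w)$, with $w$ in the part of $v$. They belong to distinct nodes $w$, because $Q$ is simple. So the next node $(w',\kappa)$ has a switching time $\zeta\in(K_3,\theta-K_3)$. By (3) and (5),
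$$\pi_{w'}(\zeta)\le\kappa\le\lim_{\xi\uparrow\zeta}\pi_{w'}(\xi).$$
Since $\kappa$ differs from the last $p_w$ by less than $C$, the node $w'$ lies in the same part. Hence $\kappa=p_{w'}$. By induction, the first node of $Q$ has the form $(w,p_w)$ and a switching time greater than $K_3$. But that time is $\sigma_w(p_w)\le K_3$, a contradiction.

By Lemma 3(b), only the inner arcs of $\overline V$ remain. The flows $f$ and $f^*$ agree on all copies that cross $Z_{K_2}$ or $Z_{\theta-K_2-T}$. Between these two cuts we replace $f$ by $f^*$, which equals $x^*$ there. The result is an integral step flow that satisfies (2) and is repeated during $[K,\theta-K]$. ∎

## 7 Two Networks of Rank Three

Let $\omega\approx0.5437$ be the real root of $\omega+\omega^2+\omega^3=1$. It has degree three over $\mathbb Q$. For finite sets $\Delta_1,\Delta_2,\Delta_3\subset(-1,1)$, consider the following system for measurable functions $g_{i,\delta}\ge0$:
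$$\sum_{\delta\in\Delta_i}g_{i,\delta}(\xi)=\mathbf 1_{[0,\omega^i)}(\xi)\quad(i=1,2,3),\qquad\sum_{i=1}^3\sum_{\delta\in\Delta_i}g_{i,\delta}(\xi-\delta)=\mathbf 1_{[0,1)}(\xi).\tag{10}$$
We associate with it a series-parallel network on the nodes $s,v_1,v_2,v_3,w,t$. All capacities are one.

| arc | transit time | cost |
|---|---|---|
| $(s,v_i)$ | $0$ | $1-\omega^i$ |
| $(v_i,w)$, one for each $\delta\in\Delta_i$ | $1+\delta$ | $1-\delta$ |
| $(s,w)$, fast | $0$ | $2$ |
| $(s,w)$, slow | $2$ | $0$ |
| $(w,t)$ | $0$ | $0$ |

**Lemma 12.** *Let $\theta\ge3$ and suppose that (10) is solvable. Then restriction to the arcs $(v_i,w)$ is a bijection from the optimal flows to the solutions of (10). This also holds if waiting is allowed.*

*Proof.* A flow is maximum exactly if it saturates $(w,t)$ during $[0,\theta)$. Put $\pi_s=0$, $\pi_{v_i}(\xi)=(1-\xi)^+$ and $\pi_w(\xi)=(3-\xi)^+$. Let $\operatorname{ex}_v(\xi)\ge0$ be the amount waiting at $v$ at time $\xi$. Integration by parts shows that every maximum flow satisfies
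$$c(f)=\int_0^3\pi_w+\sum_{a\ne(w,t)}\int r_af_a+\sum_i\int_0^1\operatorname{ex}_{v_i}+\int_0^3\operatorname{ex}_w .$$
The reduced costs have the following signs.

- On $(s,v_i)$ they are negative before time $\omega^i$ and positive afterwards.
- On the fast arc they are negative before time $1$ and positive afterwards.
- On the slow arc they are negative before time $1$ and zero afterwards.
- On the arcs $(v_i,w)$ they are zero before time $1$ and positive afterwards.

Given a solution of (10), send $g_{i,\delta}$ into the arcs $(v_i,w)$. Saturate $(s,v_i)$ during $[0,\omega^i)$, the fast arc during $[0,1)$, and the slow arc throughout. This maximum flow minimizes every term of the cost formula separately. So every optimal flow does the same.

In an optimal flow, $v_i$ therefore receives and forwards flow at rate one exactly during $[0,\omega^i)$. This flow reaches $w$ before time $3$. The two arcs $(s,w)$ supply $w$ during $[0,1)$ and $[2,3)$, and nothing waits at $w$ before time $3$. Hence the arcs $(v_i,w)$ deliver at rate one exactly during $[1,2)$, which is (10). After time $3$, the slow arc must supply $w$ at rate one, so the flow is determined. ∎

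*Proof of Theorem 2(a).* Take
$$\Delta_1=\{0,\ \omega,\ \omega-1\},\quad\Delta_2=\{2\omega-1,\ 2\omega+\omega^2-1\},\quad\Delta_3=\{1-2\omega^3,\ 1-\omega^3\}.$$
The transit times and the costs each span $\mathbb Q(\omega)$.

Divide the circle $\mathbb R/2\mathbb Z$ into the intervals $[o_i,o_i+2\omega^i)$, where $o_1=0$, $o_2=2\omega$ and $o_3=2\omega+2\omega^2$. Let $S$ exchange the two halves of each interval by translation.

For $\xi\in[0,\omega^i)$, exactly two shifts $\delta\in\Delta_i$ satisfy $\xi+\delta\in[0,1)$. Modulo $1$, they lead to $o_i+\xi$ and to $o_i+\omega^i+\xi$. Denote the corresponding values $g_{i,\delta}(\xi)$ by $G(o_i+\xi)$ and $G(o_i+\omega^i+\xi)$. All other values must vanish. So (10) becomes
$$G\ge0,\qquad G(z)+G(Sz)=1,\qquad G(z)+G(z+1)=1\qquad\text{on }\mathbb R/2\mathbb Z.$$

The constant $1/2$ is a solution. Every solution is invariant under $z\mapsto Sz+1$. Up to scaling the circle, this map is the Arnoux–Yoccoz interval exchange, which is uniquely ergodic [2]. For a proof see [5, Definition 3.1 and Theorem 3.1], applied to the parameters $(\omega,\omega^2,\omega^3)$ with the periodic directing word $123123\ldots$. The map preserves Lebesgue measure, so every invariant measurable function is constant almost everywhere. Hence $G=1/2$, and Lemma 12 completes the proof. ∎

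*Proof of Theorem 2(b).* Take $\Delta_i=\{0,\ 1-\omega^i\}$. Again the transit times and the costs each span $\mathbb Q(\omega)$.

For a triple $b\ge0$ with sum $L$, let $\Gamma(b)$ be the graph on $[0,L)$ with the edges
$$e_i(\xi)=\{\xi,\ \xi+L-b_i\},\qquad\xi\in[0,b_i),\quad i=1,2,3.$$
An *allocation* measurably divides one unit from every edge between its two ends so that almost every vertex receives one unit. Let $g_i(\xi)$ be the share of the lower end of $e_i(\xi)$. The solutions of (10) are the allocations for $b^*=(\omega,\omega^2,\omega^3)$.

We use the Rauzy induction for these graphs [3, 5]. Suppose $b_1\ge b_2+b_3$. Every vertex in $[b_1,L)$ is the upper end of exactly one edge $e_1(\xi)$. Contracting these edges turns $\Gamma(b)$ into $\Gamma(b_1-b_2-b_3,b_2,b_3)$, and the other edges keep their labels. Two merged vertices receive two units, of which the contracted edge supplies one. So an allocation restricts to an allocation. The same holds with the indices permuted.

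*An allocation exists.* Start with $(1,0,0)$ and iterate $b\mapsto(b_1+b_2+b_3,b_1,b_2)$. For each resulting triple, the subgraph of $\Gamma(b)$ on the integer points contracts to a single vertex with a loop. It is therefore connected and has as many edges as vertices. So its edges can be assigned bijectively to incident vertices. Extending this assignment over unit intervals gives an allocation.

After scaling to sum one, the triples converge to the Perron vector of the iteration, which is $b^*$. A weak limit of the scaled allocations solves (10).

*No allocation is a step function.* In $\Gamma(b^*)$, every vertex in $[\omega^2,\omega^2+\omega^3)$ has degree one and is the lower end of an edge $e_1(\xi)$. Every vertex in $[\omega,\omega+\omega^3)$ has degree one and is the upper end of such an edge. Thus every allocation has
$$g_1=1\ \text{ on }[\omega^2,\omega^2+\omega^3),\qquad g_1=0\ \text{ on }[\omega^4,\omega-\omega^2).$$

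Three contractions lead from $b^*$ through $(\omega^4,\omega^2,\omega^3)$ and $(\omega^4,\omega^5,\omega^3)$ to $\omega^3b^*$. Hence, for every $k\ge0$, the functions $\xi\mapsto g_i(\omega^{3k}\xi)$ again form an allocation for $b^*$. So $g_1$ takes both values $0$ and $1$ on intervals arbitrarily close to time $0$. By Lemma 12, no optimal flow is a step flow. ∎
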